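\documentclass[a4paper,onecolumn,journal]{IEEEtran}
\usepackage{amsfonts,amssymb,amsmath,amsthm,cite}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\KL}{KL}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\MI}{\mathsf{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cx}{\preceq_{\mathrm{cx}}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\title{The Sharp Worst-Case Sample Size for Compressed Sensing with Prior Information under Sub-Gaussian Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}
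\maketitle

\begin{abstract}
Zhang, Cui and Liu showed that compressed sensing via maximizing correlation succeeds with $O(\sigma^4d)$ independent isotropic sub-Gaussian measurements, where $\sigma^2$ is the variance proxy and $d$ is the statistical dimension of the tangent cone. Later work gives $O(\sigma^2\log(e\sigma)\,d)$. Under the same hypotheses, and for every convex objective, we prove that $(1+\eps)\sigma^2d+C_\eps\sigma^2\log(e\sigma)\log(2d/\eta)$ measurements give stable recovery with probability $1-\eta$. The leading constant is best possible for every signal and every prior. The second term and the accompanying restricted singular value bound have the optimal order.
\end{abstract}

\section{Introduction}
In compressed sensing (CS), a sparse signal $x^\star\in\R^n$ is to be estimated from
\begin{equation}\label{model}
y=Ax^\star+\nu,\qquad \norm{\nu}\le\delta,
\end{equation}
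where $A\in\R^{m\times n}$ and $\norm{\cdot}$ is the Euclidean norm. A known vector $\phi$ that resembles $x^\star$ can reduce the number of measurements needed; see, e.g., \cite{mota}. Zhang, Cui and Liu \cite{zcl,zcl2} proposed to use it through the program
\begin{equation}\label{prog}
\min_x f(x)\quad\text{s.t.}\quad\norm{y-Ax}\le\delta
\end{equation}
with the objective
\begin{equation}\label{obj}
f(x)=\norm{x}_1-\lambda\ip{\phi}{x}.
\end{equation}
Their main theorem applies to any convex $f$. It assumes only that the rows of $A$ are independent, centered, isotropic and sub-Gaussian, so the entries within a row may be dependent. In terms of the variance proxy $\sigma^2$ of the rows and a bound $d\ge1$ on the statistical dimension of the tangent cone, it requires $m\ge C\sigma^4d$.

For this class of matrices, the best bound we know follows from the deviation inequality of Jeong, Li, Plan and Y{\i}lmaz \cite{jlpy}. It reads $m\ge C\sigma^2\log(e\sigma)\,d$, and the logarithm cannot be removed from their inequality. Sharp constants are available in narrower settings. The threshold is $d$ for Gaussian matrices \cite{crpw,almt}. It is $d+o(n)$ for matrices with independent symmetric entries under a moment condition \cite{ot}; see \cite{ash} for certain dependent ensembles. For general sub-Gaussian rows, Webb and Lynch-Davies \cite{wl} recently bounded the smallest singular value by $\sqrt m-\sigma\sqrt n$, up to lower-order terms. This gives the threshold $\sigma^2d$ when the cone is a linear subspace.

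In this paper, we show that $\sigma^2d$ is the worst-case threshold for every convex cone, with no condition on the ambient dimension. Thus both the logarithm and the unspecified constant disappear from the leading term. We also find the order of the confidence term and of the restricted singular value. The latter differs from the subspace case: the bound $\sqrt m-\sigma\sqrt d$ is false on cones, although the threshold it suggests is correct. The proof adapts the barrier method of \cite{bss,sv}, which is also used in \cite{wl}, to a potential that depends on the cone.

\section{Performance Guarantees}
We first collect the definitions and the two tools used in the proof. We then prove the recovery guarantee and specialize it to sparse signals.

\subsection{Preliminaries}
Throughout, $g$ and $G$ are standard Gaussian vectors in $\R^n$, and logarithms are natural. The letters $c,C$ denote positive absolute constants, and $C_\eps$ depends only on $\eps$.

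A random vector $a$ is \emph{isotropic} if $\E aa^T=I$. It is \emph{$\sigma$-sub-Gaussian} if
$$\E e^{\ip{a}{\theta}}\le e^{\sigma^2\norm{\theta}^2/2}\qquad\text{for all }\theta\in\R^n.$$
This forces $\E a=0$, and also $\sigma\ge1$ when $a$ is isotropic. For a centered vector, the least such $\sigma$ and the Orlicz norm $K=\norm{a}_{\psi_2}$ used in \cite{zcl} satisfy \cite{lz}
\begin{equation}\label{Ksigma}
\sqrt{3/8}\,K\le\sigma\le\sqrt{\log2}\,K.
\end{equation}
We call a matrix \emph{$\sigma$-admissible} if its rows are independent, isotropic and $\sigma$-sub-Gaussian. The rows need not have the same law. We write
$$\Lambda:=\sigma^2\log(e\sigma).$$

The \emph{tangent cone} of a convex $f:\R^n\to\R$ at $x^\star$ is
$$\T_f=\{h:f(x^\star+th)\le f(x^\star)\text{ for some }t>0\}.$$
The \emph{Gaussian width} of a set $T$ is $w(T)=\E\sup_{x\in T}\ip gx$. The \emph{statistical dimension} of a convex cone $\CC$ with polar $\CC^\circ$ is $D(\CC)=\E\dist^2(g,\CC^\circ)$. For $\CC\ne\{0\}$ it lies between $w^2(\CC\cap S^{n-1})$ and $w^2(\CC\cap S^{n-1})+1$ \cite[Proposition 10.2]{almt}.

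\begin{proposition}[{\cite[Corollary 1.2]{jlpy}}]\label{dev}
Let $A\in\R^{m\times n}$ be $\sigma$-admissible, let $T\subset S^{n-1}$ be nonempty, and let $t\ge0$. With probability at least $1-3e^{-t^2}$,
$$\sup_{x\in T}\big|\norm{Ax}-\sqrt m\big|\le C\sqrt\Lambda\,(w(T)+t).$$
\end{proposition}

Given a closed convex cone $\CC\neq\{0\}$ and a positive definite matrix $H$, define
\begin{equation}\label{pot}
F_H(z)=\max_{x\in\CC}\{2\ip zx-x^THx\},\qquad \Phi(H)=\E F_H(g).
\end{equation}
The function $F_H$ is convex and positively homogeneous of degree two. The potential $\Phi$ is nonincreasing in the semidefinite order, and $\Phi(\ell I)=D(\CC)/\ell$. For $\CC=\R^n$ it equals $\operatorname{tr}H^{-1}$, the potential of \cite{bss,sv}.

The next lemma says how much of the identity can be subtracted from $H$ in exchange for one block of measurements. It is proved in the appendices.

\begin{lemma}\label{step}
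For $0<\eps\le1/50$ and $\sigma\ge1$ there is an integer $k$, with $\sigma^2\le k\le C_\eps\Lambda$, such that the following holds for every $n$ and $\CC$. Let $B\in\R^{k\times n}$ be $\sigma$-admissible. Let $H\succeq\ell I$ with $\ell>0$, and let $\tau>0$ satisfy
\begin{equation}\label{taucond}
\tau\,(1+\sigma^2\Phi(H))\le1,\qquad 4\tau k\le\eps^2\ell .
\end{equation}
Then there is $\Delta\in[0,2\tau k]$, a Borel function of $(H,\tau,B)$, such that
$$\E\Delta\ge(1-18\eps)\tau k\qquad\text{and}\qquad \Phi(H+B^TB-\Delta I)\le\Phi(H)+\frac{2\Delta}{\ell^2}.$$
\end{lemma}

\subsection{Main results}

\begin{theorem}\label{main}
Let $A\in\R^{m\times n}$ be $\sigma$-admissible, let $f:\R^n\to\R$ be convex, and let $d\ge\max\{1,D(\T_f)\}$. Let $\eps,\eta\in(0,1)$. If
\begin{equation}\label{sample}
m\ge(1+\eps)\,\sigma^2d+C_\eps\,\Lambda\log\frac{2d}{\eta},
\end{equation}
then, with probability at least $1-\eta$,
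\begin{equation}\label{rsv}
\inf_{h\in\T_f\cap S^{n-1}}\norm{Ah}\ \ge\ \mu:=c\,\eps\min\Big\{\sqrt m,\ \frac{m}{\sqrt{\Lambda d}}\Big\}.
\end{equation}
On this event, every solution $\hat x$ of \eqref{prog} satisfies $\norm{\hat x-x^\star}\le2\delta/\mu$.
\end{theorem}

\begin{IEEEproof}
After rescaling $\eps$, we may assume that $\eps\le1/50$ and that \eqref{sample} holds with $1+50\eps$ in place of $1+\eps$. Let $\CC$ be the closure of $\T_f$. The case $\CC=\{0\}$ is trivial, so we exclude it.

Take $k$ from Lemma \ref{step} and put $N=\lfloor(1-\eps)m/k\rfloor$. If $C_\eps$ is large enough, then $Nk\ge(1-2\eps)m$. Let $A_1$ consist of the first $Nk$ rows, divided into blocks $B_1,\dots,B_N$ of $k$ rows each. Let $A_2$ consist of the remaining rows, of which there are at least $\eps m$.

\emph{Step 1: moving the barrier.} Set
$$\ell_0=\eps m,\qquad \ell_*=\frac{\eps m}{d},\qquad\beta=\frac{4k}{\eps^2},\qquad \Theta(\ell)=\Big(1+\frac{\sigma^2}{\ell_*}\Big)\ell+\beta\log\ell .$$
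We construct $\ell_0\ge\ell_1\ge\dots\ge\ell_N>0$, with $\ell_j$ depending only on the first $j$ blocks, such that $H_j=\ell_jI+\sum_{i\le j}B_i^TB_i$ satisfies
\begin{equation}\label{inv}
\Phi(H_j)\le\frac1{\ell_*}+\frac2{\ell_j}.
\end{equation}
For $j=0$ this follows from $\Phi(H_0)\le d/\ell_0$.

Suppose that \eqref{inv} holds for $j$, and let $\tau_j=1/\Theta'(\ell_j)$. Since $\beta\ge2\sigma^2$, we have $\Theta'(\ell_j)\ge1+\sigma^2\Phi(H_j)$. We also have $\Theta'(\ell_j)\ge\beta/\ell_j$. Hence \eqref{taucond} holds. Conditionally on the first $j$ blocks, Lemma \ref{step} applied to $B_{j+1}$ gives a shift $\Delta_j$. Put $\ell_{j+1}=\ell_j-\Delta_j$, which is at least $\ell_j/2$. Then \eqref{inv} holds for $j+1$, because $2/\ell_j+2\Delta_j/\ell_j^2\le2/\ell_{j+1}$.

\emph{Step 2: the barrier reaches $\ell_*$.} Concavity gives $\Theta(\ell_j)-\Theta(\ell_{j+1})\ge\Delta_j/\tau_j$. The variables $\Delta_j/\tau_j$ lie in $[0,2k]$ and have conditional means at least $(1-18\eps)k$. By the Azuma--Hoeffding inequality,
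$$\Theta(\ell_0)-\Theta(\ell_N)\ge(1-19\eps)Nk\ge(1-21\eps)m$$
outside an event of probability $e^{-\eps^2N/2}\le\eta/2$. On the other hand, $(1-22\eps)(1+50\eps)\ge1$, so \eqref{sample} yields
$$\Theta(\ell_0)-\Theta(\ell_*)\le\eps m+\sigma^2d+\beta\log d\le(1-21\eps)m.$$
As $\Theta$ is increasing, $\ell_N\le\ell_*$ outside that event. The first index $j$ with $\ell_j\le\ell_*$ has $\ell_j\ge\ell_*/2$. Therefore $H_*=\ell_*I+A_1^TA_1\succeq H_j$ satisfies $\Phi(H_*)\le5/\ell_*$.

\emph{Step 3: the remaining directions.} Fix such an $A_1$ and let $T=\{x\in\CC\cap S^{n-1}:\norm{A_1x}\le\mu\}$. Only directions in $T$ can violate \eqref{rsv}, so we may assume $T\neq\emptyset$. Testing \eqref{pot} on the vectors $tx$ with $x\in T$ and $t\ge0$ gives
$$\Phi(H_*)\ge2t\,w(T)-t^2(\ell_*+\mu^2).$$
Optimizing over $t$, we obtain
$$w^2(T)\le5+\frac{5\mu^2}{\ell_*}\le5+\frac{5c^2\eps m}{\Lambda}.$$
The matrix $A_2$ is independent of $T$. By Proposition \ref{dev}, with probability at least $1-\eta/2$,
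$$\inf_{x\in T}\norm{A_2x}\ge\sqrt{\eps m}-C\sqrt\Lambda\Big(w(T)+\sqrt{\log(6/\eta)}\Big)\ge\tfrac12\sqrt{\eps m}\ge\mu,$$
provided that $c$ is a small absolute constant and $C_\eps$ is large. This proves \eqref{rsv}.

Finally, $\hat x-x^\star$ belongs to $\T_f$, and feasibility of both points gives $\norm{A(\hat x-x^\star)}\le2\delta$. The error bound follows.
\end{IEEEproof}

\begin{remark}
By \eqref{Ksigma}, the leading term of \eqref{sample} can be taken to be $(1+\eps)(\log2)K^2d$. It replaces $CK^4d$ in \cite[Theorem 1]{zcl} and the bound $CK^2(\log K)\,d$ obtained from \cite{jlpy}. When $m\ge C\Lambda(d+\log(1/\eta))$, the choice $\eps=1/2$ gives $\mu\ge c\sqrt m$. So Theorem \ref{main} contains both earlier recovery guarantees, including their failure probabilities, up to absolute constants.
\end{remark}

\begin{remark}
The proof gives $C_\eps\le\exp(C\eps^{-1}\log(2/\eps))$. We do not claim that the dependence on $\eps$ is optimal. For subspaces, \cite{wl} has a much better remainder.
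\end{remark}

We now express $d$ through the sparsity and the prior. Let $f$ be given by \eqref{obj}, and let $x^\star$ have support $\mathcal I$ of size $s$, with $1\le s<n$. Put
$$v=\max_{z\in\partial f(x^\star)}\norm z^2,\qquad \alpha=1-\max_{i\notin\mathcal I}|\lambda\phi_i|,\qquad d_1=n-\frac{2(n-s)^2}{\pi v}.$$
If $\alpha>0$, also put
$$\varrho=\frac1{\alpha^2}\sum_{i\in\mathcal I}(\sign x_i^\star-\lambda\phi_i)^2,\qquad d_2=s+\varrho+2\varrho\log\Big(1+\frac n\varrho\Big),$$
with $d_2=s$ when $\varrho=0$. If $\alpha\le0$, put $d_2=\infty$. The bound $d_1$ is due to \cite{zcl}, and $d_2$ is a routine variant of the calculation in \cite{crpw}.

\begin{lemma}\label{dim}
$D(\T_f)\le\min\{d_1,d_2\}$.
\end{lemma}
\begin{IEEEproof}
For $t\ge0$ we have $t\,\partial f(x^\star)\subset\T_f^\circ$, so $D(\T_f)\le\E\dist^2(g,t\,\partial f(x^\star))$. Choose the subgradient whose coordinates outside $\mathcal I$ are $\sign g_i-\lambda\phi_i$. This bounds the expectation by $n-2t\sqrt{2/\pi}\,(n-s)+t^2v$, whose minimum over $t$ is $d_1$.

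If $\alpha>0$, each coordinate of $t\,\partial f(x^\star)$ outside $\mathcal I$ ranges over an interval containing $[-\alpha t,\alpha t]$. Since $\E(|g_1|-b)_+^2\le e^{-b^2/2}$ for $b\ge0$, the expectation is at most $s+\alpha^2t^2\varrho+ne^{-\alpha^2t^2/2}$. Take $\alpha^2t^2=2\log(1+n/\varrho)$, or let $t\to\infty$ if $\varrho=0$.
\end{IEEEproof}

Condition \eqref{sample} implies $m\ge\sigma^2d$, and hence $\mu\ge c\eps\sqrt{m/\log(e\sigma)}$. Theorem \ref{main} and Lemma \ref{dim} therefore give the following strengthening of \cite[Theorem 2]{zcl}.

\begin{theorem}\label{sparse}
Let $A$ be $\sigma$-admissible, let $f$ be given by \eqref{obj}, and suppose that \eqref{sample} holds with $d=\min\{d_1,d_2\}$. With probability at least $1-\eta$, every solution of \eqref{prog} satisfies
$$\norm{\hat x-x^\star}\le\frac{C\delta}{\eps}\sqrt{\frac{\log(e\sigma)}{m}} .$$
\end{theorem}

\subsection{Geometrical interpretation}
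The quantity $\ell\,\Phi(\ell I+A^TA)$ equals $D(\CC)$ when there are no measurements, and it tends to $D(\CC\cap\ker A)$ as $\ell\to0$. It may be read as the dimension of the part of the cone that is still unresolved. A Gaussian measurement lowers the statistical dimension by about one. Informally, Theorem \ref{main} says that a $\sigma$-sub-Gaussian measurement is worth at least $\sigma^{-2}$ Gaussian measurements, whatever the shape of the cone.

As explained in \cite{zcl}, the prior translates the subdifferential and so changes the tangent cone. Theorem \ref{main} and Theorem \ref{lower}(a) below quantify the effect. For fixed $\sigma$ and $\eta$, the number of measurements needed to cover all $\sigma$-admissible matrices is $(1+o(1))\sigma^2D(\T_f)$ as $D(\T_f)\to\infty$. If $\T_0$ is the tangent cone without a prior and both dimensions grow, the prior changes this number by the factor $(1+o(1))D(\T_f)/D(\T_0)$.

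\section{Extremal Examples}
Since the claim concerns the worst case over an ensemble class, we test it with explicit matrices in place of simulations. We say that \emph{recovery fails} if $\delta=0$ and $x^\star$ is not the unique solution of \eqref{prog}. Equivalently, $\T_f\cap\ker A\ne\{0\}$.

\begin{theorem}\label{lower}
Let $f$ be given by \eqref{obj}, and let $x^\star$ have $s\ge1$ nonzero entries. In each of the following cases there is a $\sigma$-admissible matrix with the stated property.
\begin{enumerate}
\item[(a)] Let $\sigma\ge1$ and $\eps\in(0,1)$, and let $x^\star$ and $\lambda\phi$ be arbitrary. If $m\le(1-\eps)\sigma^2D(\T_f)$, recovery fails with probability at least $1-5e^{-c\eps^2D(\T_f)}$.
\item[(b)] Let $\sigma\ge2$, $0<\eta\le1/2$ and $\lambda\phi=\sign x^\star$, so that $D(\T_f)=s$. If $m\le\frac12\Lambda\log\frac{s}{2\eta}$, recovery fails with probability greater than $\eta$.
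\item[(c)] Let $\sigma\ge2$, $\phi=0$, $m\ge\Lambda$ and $n=s\lceil3e^{2m/\Lambda}\rceil$. Then $D(\T_f)\le d:=10sm/\Lambda$, and with probability at least $1/2$,
$$\inf_{h\in\T_f\cap S^{n-1}}\norm{Ah}\le2\sqrt{\frac ms}\le\frac{7m}{\sqrt{\Lambda d}}.$$
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
(a) We use Vershynin's selector rows \cite[Remark 5.42]{ver}, as \cite{wl} does for subspaces. Each row is $\sigma g$ with probability $\sigma^{-2}$ and is zero otherwise. Such a matrix is $\sigma$-admissible. Write $D=D(\T_f)$. By Bernstein's inequality, there are at most $(1-\eps/2)D$ nonzero rows with probability at least $1-e^{-c\eps^2D}$. The cone $\T_f$ is polyhedral, hence closed. By \cite[Theorem 7.1]{almt}, the kernel of a Gaussian matrix with at most $D-t$ rows meets it nontrivially with probability at least $1-4e^{-t^2/(8(D+t))}$. Take $t=\eps D/2$.

For (b) and (c), let the entries be independent, equal to $\pm\sqrt\Lambda$ with probability $1/(2\Lambda)$ each, and zero otherwise. Sparse variables of this kind are also the extremal example in \cite{jlpy}. An entry has squared Orlicz norm $\Lambda/\log(1+\Lambda)$. By \eqref{Ksigma}, its variance proxy is at most $\Lambda/\log_2(1+\Lambda)\le\Lambda/\log_2(2\sigma)\le\sigma^2$. So the matrix is $\sigma$-admissible. Its columns vanish independently, each with probability $(1-1/\Lambda)^m\ge e^{-2m/\Lambda}$.

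(b) Here $\T_f$ is the space of vectors supported on $\mathcal I$. Some column indexed by $\mathcal I$ vanishes with probability at least $1-\exp(-se^{-2m/\Lambda})\ge1-e^{-2\eta}>\eta$.

(c) Lemma \ref{dim} with $\varrho=s$ gives $D(\T_f)\le2s(1+\log5+2m/\Lambda)\le d$. With probability at least $1-e^{-2}$, some column $j\notin\mathcal I$ vanishes. By Markov's inequality, $\norm{A\sign x^\star}^2\le4ms$ with probability at least $3/4$. On both events, $h=e_j-s^{-1}\sign x^\star$ lies in $\T_f$, has norm at least one, and satisfies $\norm{Ah}^2\le4m/s$.
\end{IEEEproof}

Parts (a) and (b) show that the leading constant and the order of the second term in \eqref{sample} cannot be improved. Part (c) does the same for the second branch of \eqref{rsv}. The first branch is optimal because $\E\norm{Ah}^2=m$ for unit $h$.

In (c) we also have $\sigma^2d/m=10s/\log(e\sigma)$. Taking $s=16$, then $\sigma$ large, then $m$ large, rules out every lower bound of the form $(1-o(1))\sqrt m-C\sigma\sqrt d$ on convex cones.

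\section{Conclusion}
We have determined the worst-case sample size of convex recovery, and of CS via maximizing correlation in particular, over all matrices with independent isotropic sub-Gaussian rows. To leading order it is the variance proxy times the statistical dimension. It remains open whether the remainder can be reduced to order $\sqrt d$ for fixed $\sigma$, as it can for subspaces.

\appendices
\section{Gaussian Domination of Sums}
Write $U\cx V$ if $\E F(U)\le\E F(V)$ for every convex $F:\R^n\to\R$. This order is preserved under independent sums, and $bG\cx b'G$ for $|b|\le b'$.

A $1$-sub-Gaussian vector satisfies $U\cx CG$, by van Handel's extension \cite{vh} of results of Talagrand and Liu \cite{liu}; see also \cite{st,info}. The constant is at least $\sqrt{\pi/2}$, even for $n=1$ \cite{yz}. The proof of Lemma \ref{step} needs a constant close to one, which is available for sums.

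\begin{lemma}\label{sum}
For each $\eps\in(0,1)$ there is an integer $L\le\exp(C\eps^{-1}\log(2/\eps))$ such that, in every dimension, any sum $U$ of at most $L$ independent $\sigma$-sub-Gaussian vectors satisfies $U\cx\sigma\sqrt{(1+\eps)L}\,G$.
\end{lemma}

Let $\gamma_n$ be the law of $G$, and write $\MI(\cdot\,;\cdot)$ for mutual information. We use five standard facts.
\begin{enumerate}
\item[F1.] (Strassen \cite{strassen}.) If $U\cx V$, there is a coupling with $\E[V\mid U]=U$.
\item[F2.] (Donsker--Varadhan.) If $U\sim P$ is $\sigma$-sub-Gaussian, the mean of a law $Q$ has squared norm at most $2\sigma^2\KL(Q\|P)$. Hence $\E\ip UV\le\sigma\sqrt{2\,\MI(U;V)\E\norm V^2}$.
\item[F3.] (Talagrand \cite{tal}.) If $Z\sim Q$ and $\KL(Q\|\gamma_n)<\infty$, the Knothe--Rosenblatt map sends $Z$ to a vector $Z'\sim\gamma_n$ with $\E\norm{Z-Z'}^2\le2\KL(Q\|\gamma_n)$. This map depends measurably on $Q$.
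\item[F4.] (Guo--Shamai--Verd\'u \cite{gsv}.) Let $X$ be finitely supported and independent of $g$. Put $\MI_X(t)=\MI(X;tX+g)$ and $M_X(t)=\E\norm{X-\E[X\mid tX+g]}^2$. Then $M_X$ is nonincreasing and $\MI_X(t)=\int_0^tuM_X(u)\,du$.
\item[F5.] (Kantorovich duality.) Let $X$ have finite support $T$, and let $\W(X)$ be the supremum of $\E\ip GX$ over all couplings. For $h:T\to\R$, put $h^*(z)=\max_{x\in T}\{\ip zx-h(x)\}$. Then $\W(X)=\inf_h\{\E h^*(G)+\E h(X)\}$.
\end{enumerate}

The functional $\W$ is Fernique's. As in \cite{vh}, to prove $S\cx bG$ it suffices to show that
\begin{equation}\label{red}
\E\ip SX\le b\,\W(X)\quad\text{for every finitely valued function $X$ of $S$.}
\end{equation}
Indeed, if $X$ is the maximizer in $h^*(S)$, then $\E h^*(S)\le b\,\W(X)-\E h(X)\le\E h^*(bG)$. Every convex function is an increasing limit of such functions $h^*$.

By F4 and Tonelli's theorem, we may define
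$$J(X):=\int_0^\infty\frac{\MI_X(t)}{t^2}\,dt=\int_0^\infty M_X(t)\,dt .$$
The equivalence of $J$ and $\W$ in the next lemma is not new; see \cite{liu,zadik,info,imse}. Its first half is the area identity of \cite{zadik,pz}, and its second half is chaining with mutual information \cite{aav}. We include the proof to fix constants.

\begin{lemma}\label{area}
For finitely supported $X$ we have $J(X)\le2\W(X)$. Moreover, $\E\ip UX\le8J(X)$ for every $1$-sub-Gaussian $U$ coupled with $X$. In particular, $\W(X)\le8J(X)$ and $U\cx16G$.
\end{lemma}
\begin{IEEEproof}
Fix $h$ and let
$$\Psi(t)=\max_{x\in T}\Big\{\ip g{x-X}-\frac t2\norm{x-X}^2-h(x)+h(X)\Big\}.$$
A maximizer $\hat X_t$ can be chosen as a function of $tX+g$. The function $\Psi$ is piecewise linear, vanishes for large $t$, and has slope $-\frac12\norm{\hat X_t-X}^2$. Therefore
$$\E h^*(g)+\E h(X)=\E\Psi(0)=\frac12\int_0^\infty\E\norm{\hat X_t-X}^2dt\ge\frac12J(X).$$
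Now F5 gives the first claim.

For the second, let $Y_u=uX+\mathsf B_u$, where $\mathsf B$ is a Brownian motion independent of $(U,X)$. For $j\in\mathbb Z$ put $X_j=\E[X\mid Y_u,\,u\le4^j]$. This martingale converges in $L^2$ to $\E X$ as $j\to-\infty$ and to $X$ as $j\to\infty$. The endpoint of the observed path is a sufficient statistic for $X$. Hence
$$\MI(U;X_j-X_{j-1})\le\MI_X(2^j),\qquad \E\norm{X_j-X_{j-1}}^2\le M_X(2^{j-1})\le8\cdot4^{-j}\,\MI_X(2^j),$$
where the last step uses F4. Since $\E U=0$, F2 yields $\E\ip UX\le\sum_j4\cdot2^{-j}\,\MI_X(2^j)$. This is at most $8J(X)$, because $\MI_X$ is nondecreasing.
\end{IEEEproof}

The next lemma shows that averaging improves any domination constant that exceeds the sub-Gaussian constant.

\begin{lemma}\label{improve}
Let $0<\kappa<1$ and $N\ge2^{12}\kappa^{-3}$. Let $U_1,\dots,U_N$ be independent and $\sqrt{1-\kappa}$-sub-Gaussian, with $U_j\cx G$ for each $j$. Then
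$$S:=N^{-1/2}\sum_jU_j\cx\rho\,G,\qquad\text{where }\rho^2=1-2^{-11}\kappa^2.$$
\end{lemma}
\begin{IEEEproof}
By F1, take independent pairs $(U_j,G_j)$ with $G_j\sim\gamma_n$ and $\E[G_j\mid U_j]=U_j$. Let $G_0,g,G$ be further independent standard Gaussian vectors. Let $X$ be a finitely valued function of $S$. For $t>0$ set
$$W=\frac{\rho}{\sqrt N}\sum_{j=1}^NG_j+\sqrt{1-\rho^2}\,G_0,\qquad Y=tX+g.$$
Then $W\sim\gamma_n$ and $\E\ip WX=\rho\E\ip SX$. We first show that
\begin{equation}\label{sdpi}
\MI(W;Y)\le(1-\kappa/2)\,\MI_X(t).
\end{equation}

Let $\mathcal F_j$ be generated by $Y$ and the first $j$ pairs. Given $\mathcal F_{j-1}$, the law $Q_j$ of $U_j$ is its law given $(Y,U_1,\dots,U_{j-1})$, and $G_j$ is still obtained from $U_j$ by the original kernel. Let $\iota_j$ be the relative entropy of $Q_j$ with respect to the unconditional law of $U_j$. By independence and the chain rule,
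$$\sum_j\E\iota_j=\MI(U_1,\dots,U_N;Y)=\MI_X(t).$$
The vector $b_j=\E[G_j\mid\mathcal F_{j-1}]$ is the mean of $Q_j$, so F2 gives $\norm{b_j}^2\le2(1-\kappa)\iota_j$.

By data processing, the conditional law of $G_j$ has relative entropy at most $\iota_j$ with respect to $\gamma_n$. Thus F3 provides an $\mathcal F_j$-measurable vector $G_j'$ that is standard Gaussian given $\mathcal F_{j-1}$ and satisfies $\E\norm{G_j-G_j'}^2\le2\E\iota_j$. The vectors $R_j=G_j-G_j'-b_j$ are martingale differences, so $\E\norm{\sum_jR_j}^2\le2\,\MI_X(t)$.

Put $Z_j=G_j'+b_j$ for $j\le N$, and
$$Z_{N+1}=G_0+b_{N+1},\qquad b_{N+1}=\frac{\rho}{\sqrt{N(1-\rho^2)}}\sum_{j\le N}R_j .$$
Then $W=\rho N^{-1/2}\sum_{j\le N}Z_j+\sqrt{1-\rho^2}\,Z_{N+1}$. This linear map sends $\gamma_n^{\otimes(N+1)}$ to $\gamma_n$. Given $\mathcal F_{j-1}$, each $Z_j$ is Gaussian with mean $b_j$ and covariance $I$. Data processing, the chain rule and convexity of relative entropy now give
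$$\MI(W;Y)=\E\KL\big(\mathrm{Law}(W\mid Y)\,\|\,\gamma_n\big)\le\frac12\sum_{j=1}^{N+1}\E\norm{b_j}^2\le\Big(1-\kappa+\frac1{N(1-\rho^2)}\Big)\MI_X(t).$$
Since $N(1-\rho^2)\ge2/\kappa$, this proves \eqref{sdpi}.

Let $X_z$ have the law of $X$ given $W=z$. As $g$ is independent of $(W,X)$,
$$\int\MI_{X_z}(t)\,d\gamma_n(z)=\MI(X;Y\mid W)=\MI_X(t)-\MI(W;Y)\ge\frac\kappa2\,\MI_X(t).$$
Integrate against $dt/t^2$ and apply both halves of Lemma \ref{area}. This gives $\int\W(X_z)\,d\gamma_n(z)\ge\kappa\W(X)/32$.

For $\theta\in[0,\pi]$, the vector $W\cos\theta+G\sin\theta$ is standard Gaussian. Condition on $W=z$ and use $h^*(\cdot)+h(x)\ge\ip{\cdot}{x}$ under arbitrary couplings of $G$ with $X_z$. For every $h$ we obtain
$$\E h^*(G)+\E h(X)\ge\cos\theta\,\E\ip WX+\sin\theta\,\frac{\kappa}{32}\W(X).$$
Taking the infimum over $h$ and the supremum over $\theta$ yields
$$\rho^2\big(\E\ip SX\big)^2\le(1-2^{-10}\kappa^2)\W(X)^2\le\rho^4\,\W(X)^2 .$$
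This is \eqref{red} with $b=\rho$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{sum}]
By scaling and padding with zero vectors, we may assume that $\sigma=1$ and that there are exactly $L$ summands. Call $(L,z)$ \emph{valid} if every such sum is dominated by $\sqrt{(1+z)L}\,G$. By Lemma \ref{area}, $(1,255)$ is valid.

Suppose that $(L,z)$ is valid and $\eps<z\le255$. Apply Lemma \ref{improve} to sums of $L$ vectors divided by $\sqrt{(1+z)L}$, with $\kappa=z/(1+z)\ge\eps/2$ and $N=\lceil2^{15}\eps^{-3}\rceil$. It shows that $(NL,z')$ is valid for $z'=z-2^{-11}z^2/(1+z)$. Since $1/z'\ge1/z+2^{-19}$, we reach $z\le\eps$ after at most $\lceil2^{19}/\eps\rceil$ steps.
\end{IEEEproof}

\section{One Block of Measurements}
We need a version of Lemma \ref{sum} in which the coefficients of the rows depend on the rows themselves. Fix $0<\eps\le1/50$, take $L$ from Lemma \ref{sum}, and set
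$$M^2=4\sigma^2\log(6\sigma^2/\eps),\qquad Q=2M/\eps,\qquad k=\lceil LQ^2/\eps\rceil .$$
Then $\sigma^2\le k\le C_\eps\Lambda$.

\begin{lemma}\label{block}
There is a Borel map $q:\R^k\to\R^k$ such that, for every $\sigma$-admissible $B\in\R^{k\times n}$ and every fixed unit vector $\theta$, the vector $u=q(B\theta)$ has the following properties.
\begin{enumerate}
\item[(i)] $\norm u^2\le\ip u{B\theta}$, $\ \norm u^2\le(1+\eps)k$, and $(1-4\eps)k\le\E\norm u^2\le k$.
\item[(ii)] $B^Tu=V+R$, where $V\cx\sigma\sqrt{(1+4\eps)k}\,G$ and $\E\norm R^2\le3k^2$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Let $a_i$ be the rows of $B$ and put $\xi_i=\ip{a_i}\theta$. The grid $\Omega=\{\pm M(1-\eps)^j:j\ge0\}$ satisfies $\sum_{b\in\Omega}b^2\le Q^2$. Let $\omega_i$ be $\xi_i$ rounded toward zero to the nearest point of $\Omega\cup\{0\}$. Define
$$Z=\sum_i\omega_i^2,\qquad\mathcal E=\{Z\le(1+\eps)k\},\qquad u=\mathbf 1_{\mathcal E}\,(\omega_1,\dots,\omega_k).$$

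(i) The upper bounds follow from the definition of $\mathcal E$ and from $\omega_i^2\le\omega_i\xi_i\le\xi_i^2$. The tail bound $\mathbb P(|\xi_i|>t)\le2e^{-t^2/(2\sigma^2)}$ gives $\E\xi_i^4\le16\sigma^4$. By Cauchy--Schwarz, $\E\xi_i^2\mathbf 1_{\{|\xi_i|>M\}}\le\eps$. Hence $\E\omega_i^2\ge(1-\eps)^3\ge1-3\eps$.

Next, $\operatorname{Var}Z\le kM^2$. Outside $\mathcal E$ we have $Z-\E Z>\eps k$, and therefore $Z\le2(Z-\E Z)^2/(\eps^2k)$. It follows that $\E Z\mathbf 1_{\mathcal E^c}\le2M^2/\eps^2\le\eps k$, which proves (i).

(ii) Write $p_i(b)=\mathbb P(\omega_i=b)$ and $\bar a_i(b)=\E[a_i\mid\omega_i=b]$. Condition on $\omega=(\omega_i)$, which takes countably many values. The rows remain independent. Partition $\{i:\omega_i\ne0\}$ into groups $\G$ of at most $L$ indices with a common value $\omega_\G$, leaving at most one incomplete group for each value.

Fix a group, and put $U=\sum_{i\in\G}a_i$ and $\varsigma=\sigma\sqrt{(1+\eps)L}$. Under the unconditioned law, Lemma \ref{sum} and F1 give a kernel that produces from $U$ a standard Gaussian vector with conditional mean $U/\varsigma$. Apply the same kernel under the conditioned law, and call its output $W$. By data processing, the law of $W$ has relative entropy at most
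$$\iota_\G=\sum_{i\in\G}\log\frac1{p_i(\omega_i)}$$
with respect to $\gamma_n$. Let $W'\sim\gamma_n$ be given by F3. Still under the conditioned law, define
$$V_\G=\varsigma\E[W'\mid U],\qquad R_\G=U-V_\G-\sum_{i\in\G}\bar a_i(\omega_i).$$
By Jensen's inequality, $V_\G\cx\varsigma G$. The vector $R_\G$ is the centered version of $\varsigma\E[W-W'\mid U]$, so its conditional second moment is at most $2\varsigma^2\iota_\G$. Different groups are independent given $\omega$.

We now have $B^Tu=V+R$ with
$$V=\mathbf 1_{\mathcal E}\sum_\G\omega_\G V_\G,\qquad R=\mathbf 1_{\mathcal E}\Big(\sum_\G\omega_\G R_\G+\sum_i\omega_i\bar a_i(\omega_i)\Big).$$
On $\mathcal E$ we have $L\sum_\G\omega_\G^2\le Z+LQ^2\le(1+2\eps)k$. Thus $V\cx\sigma\sqrt{(1+4\eps)k}\,G$ given each value of $\omega$, and hence unconditionally.

For $R$, conditional orthogonality gives
\begin{equation}\label{Rbound}
\E\norm R^2\le2\varsigma^2\sum_i\E\Big[\omega_i^2\log\frac1{p_i(\omega_i)}\Big]+\E\Big\|\sum_i\omega_i\bar a_i(\omega_i)\Big\|^2 .
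\end{equation}
Since $\log(1/p)\le\log Q^2+1/(pQ^2)$, each expectation in the first sum is at most $\log(eQ^2)\le3\log(6\sigma^2/\eps)$. The first term of \eqref{Rbound} is therefore at most $3LM^2k\le k^2$.

By isotropy and Bessel's inequality, $\norm{\E\zeta a_i}^2\le\E\zeta^2$ for every scalar random variable $\zeta$. In particular, $\norm{\E\omega_i\bar a_i(\omega_i)}=\norm{\E\omega_ia_i}\le1$ and $\norm{\bar a_i(b)}^2\le1/p_i(b)$. The latter gives $\E\norm{\omega_i\bar a_i(\omega_i)}^2\le Q^2$. By independence, the second term of \eqref{Rbound} is at most $k^2+kQ^2\le2k^2$.
\end{IEEEproof}

\section{Proof of Lemma \ref{step}}
Take $k$ and $q$ from Lemma \ref{block}, and let $g$ be independent of $B$. Write $F=F_H$, and let $x_g$ be the maximizer in $F(g)$. Since $\CC$ is convex and $H\succeq\ell I$,
\begin{equation}\label{gap}
\Gamma_g(x):=F(g)-2\ip gx+x^THx\ge\ell\norm{x-x_g}^2\qquad(x\in\CC).
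\end{equation}
Adding \eqref{gap} for two values of $g$ shows that $g\mapsto x_g$ is $1/\ell$-Lipschitz. Put $r=\E\norm{x_g}$, which is positive because $\CC\ne\{0\}$. The Gaussian Poincar\'e inequality gives
\begin{equation}\label{poin}
\E\norm{x_g}^2\le r^2+\ell^{-2}.
\end{equation}

\emph{Step 1: definition of the shift.} Let $u=q(Bx_g/\norm{x_g})$, using any fixed unit vector when $x_g=0$. Define
\begin{align*}
\mathcal K&=\max_{x\in\CC}\big\{-2\tau r\ip{B^Tu}{x-x_g}-(1-\eps)\Gamma_g(x)\big\},\\
\Xi&=r^{-2}\,\E_g\big[(2\tau r\norm{x_g}-\tau^2r^2)\norm u^2-\mathcal K\big],\qquad \Delta=\frac{\max\{\Xi,0\}}{1+\eps}.
\end{align*}
These are Borel functions of their arguments. The choice $x=x_g$ shows that $\mathcal K\ge0$. Together with $\norm u^2\le(1+\eps)k$, this gives $0\le\Delta\le2\tau k$. In particular $\Delta<\ell$, so $H'=H+B^TB-\Delta I$ is positive definite.

\emph{Step 2: the potential.} For $x\in\CC$, Lemma \ref{block}(i) gives
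$$\norm{Bx}^2\ge2\tau r\ip u{Bx}-\tau^2r^2\norm u^2\ge2\tau r\ip{B^Tu}{x-x_g}+(2\tau r\norm{x_g}-\tau^2r^2)\norm u^2 .$$
By \eqref{taucond} we have $2\Delta/\eps\le\eps\ell$. Hence \eqref{gap} gives
$$\Delta\norm x^2\le(1+\eps)\Delta\norm{x_g}^2+\frac{2\Delta}\eps\norm{x-x_g}^2\le(1+\eps)\Delta\norm{x_g}^2+\eps\Gamma_g(x).$$
Insert both estimates into the identity
$$F_{H'}(g)-F(g)=\max_{x\in\CC}\{-\Gamma_g(x)-\norm{Bx}^2+\Delta\norm x^2\}$$
and average over $g$. Using \eqref{poin}, we get
$$\Phi(H')-\Phi(H)\le(1+\eps)\Delta\,(r^2+\ell^{-2})-r^2\Xi .$$
If $\Xi\ge0$, the right side equals $(1+\eps)\Delta/\ell^2\le2\Delta/\ell^2$. If $\Xi<0$, then $\Delta=0$ and $\Phi(H')\le\Phi(H)$ by monotonicity.

\emph{Step 3: the mean shift.} Fix $g$, and write $B^Tu=V+R$ as in Lemma \ref{block}(ii). Put $b=\tau r/(1-2\eps)$. In the definition of $\mathcal K$, assign $(1-2\eps)\Gamma_g$ to the term with $V$ and $\eps\Gamma_g$ to the term with $R$. By \eqref{pot} and \eqref{gap},
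$$\mathcal K\le(1-2\eps)\big[F(g-bV)-F(g)+2b\ip V{x_g}\big]+\frac{\tau^2r^2\norm R^2}{\eps\ell}.$$
The vector $V$ is centered and $F$ is convex. Lemma \ref{block}(ii) and \eqref{taucond} therefore give
$$\E_B\mathcal K\le(1-2\eps)\Big[\E_GF\big(g+b\sigma\sqrt{(1+4\eps)k}\,G\big)-F(g)\Big]+\eps\tau kr^2 .$$
Homogeneity gives $\E F(g+tG)=(1+t^2)\Phi(H)$ for independent $g$ and $G$. Also $(1+4\eps)/(1-2\eps)\le1+8\eps$. Averaging over $g$, we find
$$\E\mathcal K\le\tau kr^2\big[(1+8\eps)\tau\sigma^2\Phi(H)+\eps\big].$$
Finally, Lemma \ref{block}(i) and \eqref{taucond} yield
$$\E\Xi\ge\tau k\big[2(1-4\eps)-\tau-(1+8\eps)\tau\sigma^2\Phi(H)-\eps\big]\ge(1-17\eps)\tau k .$$
Hence $\E\Delta\ge(1-18\eps)\tau k$. \hfill\IEEEQED

\end{document}
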